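\documentclass{siamart190516}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{remark}{Remark}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\geqs}{\geqslant}
\newcommand{\leqs}{\leqslant}
\newcommand{\tol}{\mathtt{tol}}

\title{A Denjoy--Carleman criterion for termination of residual-time
Krylov restarting with unbounded self-adjoint operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residual-time restarting evaluates the $\varphi$ function by a sequence
of Krylov subspace cycles, each of which advances in time as far as a
residual tolerance permits. We ask whether it still reaches the final time
if the matrix is replaced by an unbounded nonnegative self-adjoint operator $A$.
Exact arithmetic is assumed. Let the starting vector satisfy
$\|A^nw\|\leqs\|w\|B^nL_1\cdots L_n$ for all $n$, with $L_n$ increasing to infinity.
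We prove that, for any Krylov dimension, $N$ cycles cover a time interval of
length at least a constant times $B^{-1}\sum_{n\leqs N}1/L_n$.
For operators such as the periodic or Neumann Laplacian, any Krylov dimension
$k\geqs2$, a small tolerance and large $B$, this estimate is attained up to a constant.
In this setting the method therefore terminates on the whole class
if and only if $\sum1/L_n=\infty$.
In particular, there is a periodic heat equation with an entire source function
for which the restarted method never terminates, whereas the method without restarts does.
\end{abstract}

\begin{keywords}
phi function, Krylov subspace methods, restarting, unbounded operators,
quasi-analytic vectors, mesh independence
\end{keywords}

\begin{AMS}
65F60, 65J10, 65M20, 26E10
\end{AMS}

\section{Introduction}
Exponential time integrators~\cite{HO} reduce evolution equations to
initial-value problems of the form
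\begin{equation}
\label{ivp}
y'(t)=-Ay(t)+g,\qquad y(0)=v,
\end{equation}
whose solution is
$$
y(t)=v+t\varphi(-tA)w_0,\qquad w_0=g-Av,\qquad \varphi(z)=(e^z-1)/z.
$$
Botchev, Knizhnerman and Tyrtyshnikov~\cite{BKT} evaluate it by a Krylov subspace
method with residual-time (RT) restarting. A cycle of their method builds a Krylov
subspace of a fixed dimension $k$ and advances by the longest time step $\delta_j$
on which the residual norm stays below a tolerance $\tol$. The method terminates when
$$
t_N=\delta_0+\dots+\delta_{N-1}
$$
reaches $t$, and its error is then at most $t\cdot\tol$.

In \cite[Proposition~5.1]{BKT} termination is deduced from the positivity of
the steps $\delta_j$. Positive numbers can, however, have a finite sum.
For matrices this is easily excluded: by \cite[Proposition~3.1]{BKT}
and the orthogonality of the residual to the Krylov subspace,
$\delta_j\|A\|\geqs\tol\,(\|w_0\|^2+j\,\tol^2)^{-1/2}$.
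But if $A$ is a discretized differential operator, this estimate degenerates
as the mesh is refined. We therefore ask:
\emph{how smooth must the data be for RT restarting to terminate on the
differential equation itself, and hence to have a mesh independent cost?}

In this paper we answer the question for nonnegative self-adjoint $A$, in exact
arithmetic. Smoothness is measured by the classes
\begin{equation}
\label{class}
\Cl(B)=\bigl\{w:\ \|A^nw\|\leqs\|w\|B^nL_1\cdots L_n,\ n\geqs1\bigr\},
\quad 1=L_1\leqs L_2\leqs\dots\to\infty .
\end{equation}
Put $S_N=\sum_{n=1}^N1/L_n$. We show that $t_N$ is at least a constant times
$S_N/B$ for all $w_0\in\Cl(B)$, with a constant depending only on $k$, $L_k$ and
$\|w_0\|/\tol$. We also show that $t_N$ can be at most a constant times $S_N/B$.
This second result needs $k\geqs2$, large $B$ and $\|w_0\|/\tol$, and a spectral
condition which holds for the periodic and Neumann Laplacians.
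In that setting the method terminates on the whole class exactly under the
Denjoy--Carleman condition $\sum1/L_n=\infty$.

For the Gevrey classes $L_n=n^\alpha$ the condition is $\alpha\leqs1$,
whereas the method without restarts terminates for all $\alpha<2$.
Thus, for $1<\alpha<2$, restarting alone destroys mesh independence, however
large the fixed dimension $k\geqs2$ is. For $\alpha=1$ the worst case number of
restarts is finite but exponential in~$t$.

The classical a priori estimates for Krylov approximations of the exponential
\cite{DK89,Saad92,HL97}, like those of~\cite{BKT}, involve the norm or the numerical
range of $A$. Computable bounds for a single cycle are given in~\cite{JAK,Jawecki}.
RT restarting was introduced in~\cite{ART} and extended in~\cite{BKT,BKS,KS}.
All of these papers deal with matrices. For unbounded operators, mesh independent
convergence is known for rational Krylov methods, see, e.g.,~\cite{Grimm}.
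Polynomial Krylov subspaces of unbounded operators are studied, for linear
equations and without restarts, in~\cite{CM,Caruso}. The latter paper uses the quasi-analytic
vectors of Nussbaum~\cite{Nussbaum}. The exponents $\alpha=1$ and $\alpha=2$
are familiar from the theory of quasi-analytic and Stieltjes vectors~\cite{Nussbaum,MM},
and it has been known since Dahlquist~\cite{Dahlquist} that analyticity of the data
can compensate for instability of an explicit scheme.
We know of no earlier termination or nontermination result for RT restarting
with an unbounded operator.

The main difficulty in proving sharpness is that the method chooses both
its steps and its Ritz values. We handle this with equilibria of the restart
process, in the spirit of Hall's equilibria of step size control~\cite{Hall},
and join infinitely many of them by an argument of shadowing type~\cite{Palmer}.

The paper is organized as follows. Section~\ref{s:setting} describes the method.
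Section~\ref{s:est} gives estimates that do not involve $\|A\|$.
The equilibria are constructed in Section~\ref{s:eq} and used in
Section~\ref{s:conv} to prove the termination criterion.
Section~\ref{s:heat} treats the heat equation, and Section~\ref{s:concl}
contains conclusions.

\section{RT restarting for unbounded operators}
\label{s:setting}
\subsection{A single cycle}
Throughout, $A$ is a nonnegative self-adjoint operator in a real Hilbert space,
$v\in D(A)$, and $w_0\ne0$ lies in the domain of every power of $A$.
We write $\beta=\|w_0\|$ and $R=\beta/\tol$.

Cycle $j$ starts from an approximation $y_j$, with $y_0=v$. Let $w=w_j=g-Ay_j$, and
let $\mu=\mu_j$ be the spectral measure of $w$, so that $\|f(A)w\|^2=\int f^2\,d\mu$.
With the basis $V_k$ and the tridiagonal matrix $H_k$ produced by $k$ Lanczos steps
for $w$, the approximation and its residual are
$$
\tilde y(s)=y_j+\|w\|V_k\,s\varphi(-sH_k)e_1,\qquad
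r(s)=g-A\tilde y(s)-\tilde y'(s).
$$
If $\mu$ is supported on at most $k$ points, the Lanczos process breaks down
with zero residual. Otherwise the eigenvalues $0<\theta_1<\dots<\theta_k$ of $H_k$ are the
zeros of the monic orthogonal polynomial $\omega$ of degree $k$ for $\mu$. Define
\begin{equation}
\label{gamma}
c=\|\omega(A)w\|,\qquad
\gamma(s)=\int_{x_i\geqs0,\ x_1+\dots+x_k\leqs s}e^{-\theta_1x_1-\dots-\theta_kx_k}\,dx,
\end{equation}
and let $p_s$ be the polynomial of degree $k$ that interpolates $e^{-sz}$ at
$0,\theta_1,\dots,\theta_k$.
The first assertion of the following lemma is known,
see~\cite{Saad92} and \cite[Corollary~2]{Jawecki}.

\begin{lemma}
\label{L:cycle}
For $s>0$ the leading coefficient of $p_s$ is $(-1)^k\gamma(s)$, and
\begin{gather}
\label{res}
g-A\tilde y(s)=p_s(A)w,\qquad \|r(s)\|=c\,\gamma(s)\leqs(es/k)^k\|A^kw\|,\\
\label{pbound}
|p_s(z)|\leqs(1+esz/k)^k,\qquad z\geqs0,\\
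\label{diss}
\|p_s(A)w\|^2\leqs\|e^{-sA}w\|^2+\|r(s)\|^2 .
\end{gather}
\end{lemma}

\begin{proof}
We have $\tilde y(s)=y_j+f_s(A)w$, where $f_s$ has degree less than $k$ and interpolates
$(1-e^{-sz})/z$ at the $\theta_i$. Then $p_s=1-zf_s$, which gives the first identity.
The polynomial $\partial_sf_s$ has degree less than $k$ and agrees with $p_s$ at the
$\theta_i$. Hence $p_s-\partial_sf_s$ is $\omega$ times the leading coefficient of $p_s$.
This coefficient is the divided difference of $e^{-sz}$ at $0,\theta_1,\dots,\theta_k$,
which equals $(-1)^k\gamma(s)$ by the Hermite--Genocchi formula.
Since $\gamma(s)\leqs s^k/k!\leqs(es/k)^k$ and $\omega$ has the least norm in $L^2(\mu)$
among monic polynomials of degree $k$, we obtain~\eqref{res}.

The interpolant of $e^{-sz}$ at any nonnegative nodes has a value in $[0,1]$ at $z=0$.
Indeed, at this point all terms of Newton's formula, including the remainder,
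are nonnegative. By Rolle's theorem, $p_s^{(l)}$ interpolates $(-s)^le^{-sz}$ at
$k+1-l$ nonnegative nodes, so $|p_s^{(l)}(0)|\leqs s^l$.
Now~\eqref{pbound} follows from $1/l!\leqs(e/l)^l\leqs\binom kl(e/k)^l$.

Finally, $p_s(A)w=\tilde y'(s)+r(s)$ is an orthogonal sum. The number
$\|\tilde y'(s)\|^2=\|w\|^2e_1^Te^{-2sH_k}e_1$ is the $k$-point Gauss approximation to
$\int e^{-2sz}\,d\mu$. It does not exceed the integral, because the derivative of
order $2k$ of the integrand is positive.
\end{proof}

\subsection{The restarting rule}
Let $r_j$ be the residual in cycle $j$. By~\eqref{res} its norm increases with $s$.
The RT rule of~\cite{BKT}, which takes the longest admissible step, is therefore
\begin{equation}
\label{rule}
\|r_j(\delta_j)\|=\tol .
\end{equation}
One then sets $y_{j+1}=\tilde y(\delta_j)$. Writing $p_j$ for the polynomial
$p_{\delta_j}$ of cycle $j$, we have
\begin{equation}
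\label{update}
w_{j+1}=p_j(A)w_j,\qquad \mu_{j+1}=p_j^2\mu_j .
\end{equation}
If the residual norm never reaches $\tol$, we put $t_N=\infty$ for $N>j$.
The implementation in~\cite{BKT} searches for $\delta_j$ on a grid. At a restart
it guarantees
\begin{equation}
\label{relaxed}
\|r_j(\delta_j)\|\leqs\tol\leqs\|r_j(2\delta_j)\| .
\end{equation}
Our lower bounds on $t_N$ need only~\eqref{relaxed}. The examples
are constructed for~\eqref{rule}.

\section{Estimates independent of the operator norm}
\label{s:est}
\subsection{The restarted method}

\begin{proposition}[A general bound on the time covered]
\label{P:lower}
Let $k\geqs1$, and let the first $N$ steps satisfy~\eqref{relaxed}. Then
\begin{equation}
\label{lower}
t_N\geqs\frac{k}{6000}\sum_{J=1}^N\left(1+\frac{R^2}{J}\right)^{-1/(2k-1)}
\left(\frac{\tol}{\|A^{kJ}w_0\|}\right)^{1/(kJ)} .
\end{equation}
\end{proposition}

\begin{proof}
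Scale $w_0$ so that $\tol=1$. Fix $J\leqs N$ and put $n=kJ$,
$$
\Lambda=4\|A^nw_0\|^{1/n},\quad Q=1+\frac{\beta^2}{J},\quad
x_j=\frac{2e\delta_j\Lambda}{k},\quad X=\frac1J\sum_{j<J}\sqrt{x_j}.
$$
We claim that
\begin{equation}
\label{X}
X^2\geqs Q^{-1/(2k-1)}/60 .
\end{equation}
We may assume $X\leqs1$. For $j<J$, relations \eqref{relaxed} and~\eqref{res} give
$$
1\leqs\int(x_jz/\Lambda)^{2k}\,d\mu_j(z).
$$
If $z>\Lambda$, then $|p_i(z)|\leqs((1+x_i)z/\Lambda)^k$ by~\eqref{pbound}.
Using~\eqref{update} and $1+x\leqs e^{\sqrt x}$, we bound the part of the integral
over $z>\Lambda$ by
$$
\prod_{i<J}(1+x_i)^{2k}\int(z/\Lambda)^{2n}\,d\mu_0\leqs(e^X/4)^{2n}<\frac12 .
$$
If $z\leqs\Lambda$, then $x=x_jz/\Lambda$ satisfies $x\leqs x_j$ and
$1-e^{-2\delta_jz}\geqs1-e^{-x/e}\geqs x/(x+e)$. Therefore
\begin{equation}
\label{Dj}
\frac12\leqs x_j^{2k-1}(x_j+e)D_j,\qquad D_j=\int(1-e^{-2\delta_jz})\,d\mu_j .
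\end{equation}
By~\eqref{diss}, $D_j\leqs\|w_j\|^2-\|w_{j+1}\|^2+1$, so that $\sum_{j<J}D_j\leqs JQ$.
Thus $D_j\leqs2Q$ for at least $J/2$ indices. For each of them, \eqref{Dj} shows that
$x_j\geqs1$ or $x_j^{2k-1}\geqs1/(15Q)$. In both cases $x_j\geqs Q^{-1/(2k-1)}/15$,
and~\eqref{X} follows.

In terms of the steps, \eqref{X} reads
$$
\Bigl(\frac1J\sum_{j<J}\sqrt{\delta_j}\Bigr)^2\geqs
\frac{k\,Q^{-1/(2k-1)}}{480\,e\,\|A^{kJ}w_0\|^{1/(kJ)}} .
$$
By Hardy's inequality \cite[Theorem~326]{HLP}, the sum of the left-hand sides over
$J\leqs N$ is at most $4\sum_{j<N}\delta_j$. It remains to note that $1920\,e<6000$.
\end{proof}

\begin{corollary}
\label{C:lower}
Let $k\geqs1$, and let the steps satisfy~\eqref{relaxed}.
\begin{itemize}
\item[\rm(a)] If $w_0$ is quasi-analytic, i.e., $\sum_n\|A^nw_0\|^{-1/n}=\infty$,
then the method terminates for every $t$ and every tolerance.
\item[\rm(b)] If $w_0\in\Cl(B)$, then $t_N\geqs S_N/(CB)$, where $C$ depends only on
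$k$, $L_k$ and $R$.
\item[\rm(c)] If $w_0\in\Cl(B)$ with $L_n=n$, then at most
$\lceil R^2\rceil\exp(24000\,Bt)$ cycles are needed.
\end{itemize}
\end{corollary}

\begin{proof}
The numbers $(\|A^nw_0\|/\beta)^{1/n}$ do not decrease. Hence the series in~(a) also
diverges along $n=kJ$, and~\eqref{lower} gives $t_N\to\infty$.
For $w_0\in\Cl(B)$ the last factor in~\eqref{lower} is at least $R^{-1/(kJ)}/(BL_{kJ})$.
Then~(b) follows from
$$
\sum_{J=1}^N\frac{k}{L_{kJ}}\geqs\sum_{n=k}^{kN+k-1}\frac1{L_n}\geqs\frac{S_N}{kL_k}.
$$
For~(c), keep only the terms with $J\geqs R^2$. There $1+R^2/J\leqs2$ and
$R^{1/(kJ)}\leqs2$, so that $24000\,Bt_N\geqs\ln\bigl((N+1)/\lceil R^2\rceil\bigr)$.
\end{proof}

The bounds (b) and (c) hold uniformly for any family of symmetric nonnegative definite
matrices and starting vectors with the same $B$, $L_n$ and $R$.

\subsection{The method without restarts}
For comparison we record what a standard Christoffel function argument gives
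when $k$ is allowed to grow.

\begin{proposition}
\label{P:norestart}
Let $w_0\in\Cl(B)$ with $L_n=n^\alpha$, $0<\alpha<2$. Then $\|r_0(s)\|\leqs\tol$ on $[0,t]$
for some Krylov dimension $k$ bounded in terms of $\alpha$, $Bt$ and $R$.
For $\alpha=1$ and fixed $R$ the bound is $O(Bt\ln^2(Bt))$ as $Bt\to\infty$.
\end{proposition}

\begin{proof}
Suppose the residual test fails for $k=1,\dots,n$, and let $\pi_0,\dots,\pi_n$ be the
orthonormal polynomials for $\mu_0$. Multiply the integrand in~\eqref{gamma} by
$\exp(1-\sum x_i/t)\geqs1$ and integrate over all $x_i\geqs0$. This gives
$\gamma(t)\leqs e/|\omega(-1/t)|$, whence $|\pi_k(-1/t)|<e/\tol$ for $1\leqs k\leqs n$.

Let $P(z)=T_n(1-2z/\Lambda)$, where $T_n$ is the Chebyshev polynomial and
$\Lambda=4Bn^\alpha$. As $|P(z)|\leqs\max\{1,(4z/\Lambda)^n\}$ for $z\geqs0$, we have
$\int P^2d\mu_0\leqs2\beta^2$. Expanding $P$ in the $\pi_k$ and applying the
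Cauchy--Schwarz inequality, we get
$$
\cosh^2\Bigl(2n\operatorname{arsinh}(4Btn^\alpha)^{-1/2}\Bigr)=P(-1/t)^2\leqs2(1+ne^2R^2).
$$
The argument of $\cosh$ is asymptotic to $n^{1-\alpha/2}/\sqrt{Bt}$.
This bounds $n$ as stated.
\end{proof}

\section{Equilibria of the restart map}
\label{s:eq}
In this section and in the proof of Proposition~\ref{P:upper} we take $\tol=1$.

\subsection{A cycle in terms of moments}
Under rule~\eqref{rule}, the step $\delta$ and the polynomial $p=p_\delta$ depend only
on the \emph{moment vector}
$$
\sigma=(a,\sigma_1,\dots,\sigma_{2k}),\qquad a=1/\mu(\Rr),\quad \sigma_l=\int z^l\,d\mu .
$$
Indeed, if $\Ll$ is the linear functional with $\Ll z^l=\sigma_l$ for $l\geqs1$, then
\begin{equation}
\label{moments}
\begin{gathered}
\omega(0)+a\,\Ll(\omega-\omega(0))=0,\qquad \Ll(z^l\omega)=0\quad(1\leqs l<k),\\
c^2=\Ll(z^k\omega),\qquad c\,\gamma(\delta)=1 .
\end{gathered}
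\end{equation}
The leading coefficient of $p$ is $(-1)^k/c$. The moment $\sigma_{2k}$ does not
affect $\omega$ and enters $c^2$ additively. Dividing the spectral variable by
$\Lambda$ replaces $\delta$ by $\Lambda\delta$ and $p(z)$ by $p(\Lambda z)$.

We use~\eqref{moments} also for $a=0$, which describes a very large component in the
kernel of $A$. Fix nodes $0<z_1<\dots<z_k$ and amplitudes $u_i=e^{\xi_i}$, and take
\begin{equation}
\label{block}
a=0,\qquad \sigma_l=\sum_iu_i^2z_i^l .
\end{equation}
The linear system for $\omega$ is nonsingular, since it gives $\omega(0)=0$ and the matrix
$(\sigma_{i+l})_{i,l=1}^{k-1}$ is positive definite. With $\Omega(z)=\prod_i(z-z_i)$, its
solution is given by
\begin{equation}
\label{omega}
\omega(z)=z\,\Omega(z)\sum_i\frac{\zeta_i^2}{z-z_i},\qquad
\zeta_i=\frac{c}{u_iz_i|\Omega'(z_i)|},\qquad \sum_i\zeta_i^2=1,
\end{equation}
where the last equation determines $c$. To check this, note that
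$\Ll(z^l\omega)=c^2\sum_iz_i^{l-1}/\Omega'(z_i)$, which is $0$ for $1\leqs l<k$ and
$c^2$ for $l=k$.

The zeros of $\omega$ are $\theta_1=0$ and $\theta_l\in(z_{l-1},z_l)$, $l\geqs2$.
The function $\gamma$ now increases from $0$ to $\infty$, so $\delta$ is well defined,
and the interpolation at $0$ is of Hermite type: $p'(0)=-\delta$.
The partial fraction expansion of $p/\omega$ gives the new amplitudes:
\begin{equation}
\label{F}
u_i|p(z_i)|=\zeta_i|F(z_i)|,\qquad
F(z)=1+(-1)^kc\sum_{l=1}^k\frac{e^{-\delta\theta_l}}{\omega'(\theta_l)(z-\theta_l)} .
\end{equation}
We call $\Phi(\xi)=(\xi_i+\ln|p(z_i)|)_{i=1}^k$ the \emph{restart map}.
The inversion of the amplitudes in~\eqref{omega} is the mechanism behind the two-cycles
of restarted conjugate gradients~\cite{Forsythe}. It tends to put
eigenvalues of $\Phi'$ very close to $-1$, and we have to separate them from $-1$.

\subsection{A hyperbolic equilibrium}

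\begin{lemma}
\label{L:eq}
For every $k\geqs2$ there are nodes $z_1,\dots,z_k$ such that $\Phi$ has a fixed point
$\xi^*$ with $\sum_ie^{2\xi_i^*}<1$ at which $K=\Phi'(\xi^*)$ has no eigenvalue of
modulus one.
\end{lemma}

\begin{proof}
\emph{Step 1: the case $k=2$.}
Take $z_1=1/2$ and $z_2=1$. The equation $1-8\theta+8\theta^2=e^{-8\theta}$ has a root
$\theta\in(0.8537,0.8538)$. Put
$$
\zeta_1^2=2\theta-1,\quad\zeta_2^2=2-2\theta,\quad
u_1=\frac1{2\zeta_1},\quad u_2=\frac1{4\zeta_2}.
$$
Then $u_1^2+u_2^2<0.57$, and~\eqref{omega} gives $c=1/8$ and $\omega=z(z-\theta)$.
The polynomial $p=1-8z+8z^2$ interpolates $e^{-8z}$ at $0,0,\theta$ and has leading
coefficient $1/c$. Hence $\delta=8$. As $p(1/2)=-1$ and $p(1)=1$, this is a fixed point.

Nearby, $p=1-\delta z+z^2/c$. Differentiating~\eqref{omega} and
$p(\theta)=e^{-\delta\theta}$, we find
\begin{gather*}
d\ln c=\zeta_1^2d\xi_1+\zeta_2^2d\xi_2,\qquad d\theta=\zeta_1^2\zeta_2^2(d\xi_2-d\xi_1),\\
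\theta(1-e^{-8\theta})\,d\delta=-8\theta^2\,d\ln c+8(2\theta-1+e^{-8\theta})\,d\theta,\\
d\Phi_1=d\xi_1+\tfrac12d\delta+2\,d\ln c,\qquad d\Phi_2=d\xi_2-d\delta-8\,d\ln c .
\end{gather*}
With an error below $0.01$ in each entry, this gives
$$
K=\begin{bmatrix}-0.69&0.27\\0.55&-0.72\end{bmatrix}.
$$
Thus $\det(K+I)<0<\det(K-I)$. One eigenvalue lies in $(-1,1)$ and the other is less
than $-1$.

\emph{Step 2: adding a distant node.}
Let $k\geqs3$, and suppose the lemma holds for $k-1$ with nodes $z_1,\dots,z_{k-1}$.
Denote the corresponding objects by $\tilde\Phi$, $\tilde c$, $\tilde\xi^*$ and $\tilde K$,
where $\tilde\xi=(\xi_1,\dots,\xi_{k-1})$. Add the node $z_k=1/\eps$, and shift the last
coordinate so that $u_k=\eps^{(k-1)/2}e^{\xi_k}$. We work near
$\xi^\circ=(\tilde\xi^*,\frac12\ln\tilde c(\tilde\xi^*))$ and put
$$
\nu=\eps^{k-1}e^{-2\xi_k},\qquad \hat c=\eps c,\qquad \chi=\eps\theta_k,\qquad
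E=e^{-\delta\theta_k}.
$$
By~\eqref{omega}, $\zeta_k^2=\nu\hat c^2/\prod_{i<k}(1-\eps z_i)^2$, and
$\hat c,\zeta_1,\dots,\zeta_{k-1}$ are analytic functions of $(\tilde\xi,\eps,\nu)$.
So are $\theta_2,\dots,\theta_{k-1}$, which are simple roots of
$\sum_{i<k}\zeta_i^2/(z-z_i)=\eps\zeta_k^2/(1-\eps z)$.
At $\eps=\nu=0$ all of them take their values for $k-1$ nodes.
The equation for the last root is
$$
(1-\chi)\sum_{i<k}\frac{\zeta_i^2}{\chi-\eps z_i}=\zeta_k^2 .
$$
Hence $1-\chi=\nu\psi$, where $\psi$ is analytic and equals $\tilde c^2$ at $\eps=\nu=0$.

Let $\hat\omega(z)=\prod_{l<k}(z-\theta_l)$ and $P=\prod_{l<k}(\chi-\eps\theta_l)$.
Separating the contribution of $\theta_k$, and writing square brackets for the divided
difference in $z$, we rewrite $c\gamma(\delta)=1$ and~\eqref{F} as
\begin{gather*}
(-1)^{k-1}\Bigl(\frac{\hat c\,e^{-\delta z}}{\chi-\eps z}\Bigr)[0,\theta_1,\dots,\theta_{k-1}]
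+(-1)^k\frac{\hat cE\eps^{k-1}}{\chi P}=1,\\
F(z)=1+(-1)^{k-1}\sum_{l<k}
\frac{\hat c\,e^{-\delta\theta_l}}{(\chi-\eps\theta_l)\hat\omega'(\theta_l)(z-\theta_l)}
+(-1)^k\frac{\hat cE\eps^{k-1}}{P(\eps z-\chi)} .
\end{gather*}
For the moment regard $E$ as an independent variable. At $\eps=\nu=0$ the first equation
is the step equation for $k-1$ nodes, so it defines $\delta$ as an analytic function of
$(\tilde\xi,\eps,\nu,E)$. In $F(z_k)$ the sum contains the factor $\eps$, and the last
term equals $(-1)^k\hat cEe^{2\xi_k}/(P\psi)$. Therefore~\eqref{F} defines a map
$\Psi(\xi,\eps,E)$, analytic near $(\xi^\circ,0,0)$, such that
\begin{equation}
\label{Psi}
\Psi(\xi,0,E)=\Bigl(\tilde\Phi(\tilde\xi),\
-\xi_k+\ln\bigl(\tilde c(\tilde\xi)+(-1)^kEe^{2\xi_k}\bigr)\Bigr).
\end{equation}
For $E=0$ the map $\Psi+\xi_ke_k$ depends on $\xi_k$ only through $\nu$. Hence
$G=\partial\Psi/\partial\xi_k+e_k$ satisfies
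\begin{equation}
\label{G}
G(\xi,\eps,0)=\eps^{k-1}\cdot(\text{analytic}),\qquad
\partial_EG(\xi^\circ,0,0)=2(-1)^ke_k .
\end{equation}

The true restart map $\Phi_\eps$ is obtained by substituting into $\Psi$ the small solution
of $E=\exp(-\delta\chi/\eps)$. For small $\eps>0$ this solution exists by the contraction
principle and is exponentially small in $1/\eps$. Since $\delta$ and $\chi$ depend
explicitly on $\xi_k$ only through $\nu$, it satisfies
\begin{equation}
\label{dE}
\partial E/\partial\tilde\xi=O(E/\eps),\qquad \partial E/\partial\xi_k=O(E\eps^{k-2}).
\end{equation}
In particular $\Phi_\eps\to\Psi(\cdot,0,0)$ in $C^1$. By~\eqref{Psi}, the limit map
fixes $\xi^\circ$, and its Jacobian there is block triangular with diagonal blocks
$\tilde K$ and $-1$. So $\Phi_\eps$ has a fixed point $\xi_\eps\to\xi^\circ$, and
$\sum u_i^2<1$ at this point for small $\eps$.
The Jacobian $K_\eps$ at $\xi_\eps$ has $k-1$ eigenvalues close to those of $\tilde K$,
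and one simple, hence real, eigenvalue close to $-1$.
It remains to prove that $\det(K_\eps+I)\ne0$.

\emph{Step 3: the eigenvalue near $-1$.}
Let $\xi_\eps^0$ be the fixed point of $\Psi(\cdot,\eps,0)$, and let $K_\eps^0$ be its
Jacobian. Both are analytic in $\eps$. With $E>0$ now denoting the value at $\xi_\eps$,
we have $\xi_\eps-\xi_\eps^0=O(E)$. Relations \eqref{G} and~\eqref{dE} show that
\begin{itemize}
\item the first $k-1$ columns of $K_\eps-K_\eps^0$ are $O(E/\eps)$;
\item the last column of $K_\eps^0+I$ is $O(\eps^{k-1})$;
\item the last column of $K_\eps-K_\eps^0$ is $2(-1)^kEe_k+o(E)$.
\end{itemize}
By multilinearity of the determinant, and since $E\eps^{k-2}=o(E)$ for $k\geqs3$,
$$
\det(K_\eps+I)=\det(K_\eps^0+I)+2(-1)^kE\det(\tilde K+I)+o(E).
$$
The first term on the right is analytic in $\eps$. If it does not vanish identically,
it is of the order of a power of $\eps$ and dominates the other terms.
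If it does, the second term dominates. In both cases the determinant is nonzero for all
small $\eps>0$.
\end{proof}

\section{Termination of the restarted method}
\label{s:conv}
We now assume that
\begin{equation}
\label{spec}
\begin{gathered}
\text{$0$ is an eigenvalue of $A$, and $A$ has eigenvalues}\\
\text{$0<\lambda_1<\lambda_2<\dots\to\infty$ with $\lambda_{n+1}/\lambda_n\to1$.}
\end{gathered}
\end{equation}
This holds for $-\Delta$ on a torus and, by Weyl's law, for the Neumann Laplacian on a
smooth bounded domain.

The starting vector below consists of copies of the equilibrium of Lemma~\ref{L:eq},
placed at frequencies that grow geometrically. At any time one copy determines the step.
The higher copies are tiny, but every cycle amplifies them. Their initial amplitudes are
chosen so that each arrives near its own equilibrium at a prescribed cycle.

\begin{proposition}[Sharpness]
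\label{P:upper}
Let $k\geqs2$ and let~\eqref{spec} hold. There are constants $R_0$ and $C$, depending
only on $k$, and $B_0$, depending only on $k$ and $A$, with the following property.
For every sequence $L_n$ as in~\eqref{class}, every $B\geqs B_0$ and every
$\beta\geqs R_0\,\tol$, there is a vector $w_0\in\Cl(B)$ of norm $\beta$ for which
rule~\eqref{rule} gives
$$
t_N\leqs CS_N/B,\qquad N=1,2,\dots .
$$
\end{proposition}

\begin{proof}
\emph{Step 1: constants.}
Take $z_i$, $\xi^*$ and $K$ from Lemma~\ref{L:eq}. Let $\sigma^*$ be the moment
vector~\eqref{block} of the equilibrium and $c_*$ its value of $c$. Choose $\kappa$ and
$\tau_0$ with
$$
\sum_ie^{2\xi_i^*}<\kappa<1,\qquad \kappa(c_*^2+\tau_0+1)\leqs\tau_0 ,
$$
and let $\Gamma=\{(0,\dots,0,\tau):0\leqs\tau\leqs\tau_0\}\subset\Rr^{2k+1}$.
On $\sigma^*+\Gamma$ the polynomial $\omega$ is fixed, $c^2=c_*^2+\tau$, and
$p'(0)=-\delta<0$. By the implicit function theorem, \eqref{moments} defines $c$, $\delta$
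and $p$ as smooth functions on a compact neighborhood $U$ of this segment, on which
$$
0<c^2\leqs c_*^2+\tau_0+1,\qquad p'(0)<0 .
$$
Consequently there is $C_1\geqs1$ such that, for all large $\rho$ and uniformly on $U$,
\begin{equation}
\label{lowhigh}
\begin{aligned}
|p(z)|&\leqs1&&\text{for }0\leqs z\leqs2z_k/\rho,\\
|p(z)|&=(1+O(1/\rho))\,z^k/c\geqs(\rho^d/C_1)^k&&\text{for }z\geqs\rho^dz_1/2,\ d\geqs1 .
\end{aligned}
\end{equation}
We shall choose $\eta>0$ small, then $\rho\geqs2C_1$ large, and then $\beta$ and a
frequency scale $\Lambda$ large. In Steps 2--4 the constants in $O(\cdot)$ do not depend
on these choices, and $|\cdot|$ is the maximum norm.

Put $\Lambda_m=\Lambda\rho^m$. By~\eqref{spec}, for all large $\Lambda$ there are distinct
eigenvalues
$$
\lambda_{m,i}=\Lambda_mz_{m,i},\qquad |z_{m,i}-z_i|\leqs\eta^2,\qquad
m\geqs0,\quad 1\leqs i\leqs k .
$$
Those with the same $m$ form \emph{block $m$}.
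The block $m(j)$ that is to be active in cycle $j$ is defined as follows. Let $m(0)=0$.
If $\rho^{m(j)+1}\leqs L_{j+2}$, we call $j$ a \emph{switch} and put $m(j+1)=m(j)+1$.
Otherwise we call $j$ \emph{ordinary} and put $m(j+1)=m(j)$.
Since $L_n\to\infty$, each set $I_m=\{j:m(j)=m\}$ is a finite nonempty interval.
Its first element $n_m$ satisfies $n_m\geqs m$. Moreover,
\begin{equation}
\label{phases}
\rho^{m(j)}\leqs L_{j+1},\qquad \sum_{j<N}\rho^{-m(j)}\leqs2+\rho S_N\leqs(2+\rho)S_N ,
\end{equation}
because each $I_m$ contains one switch, and $\rho^{-m(j)}<\rho/L_{j+1}$ for ordinary $j$.

\emph{Step 2: trial trajectories.}
Let $\mathcal X$ be the set of all sequences $(x_j,b_j)_{j\geqs0}$ in
$\Rr^k\times\Rr^{2k+1}$ with $|x_j|\leqs\eta$ and
$$
b_j\in\{|b|\leqs\eta^2\}\ \text{ for ordinary }j,\qquad
b_j\in\{|b|\leqs\eta^2\}+\Gamma\ \text{ for switches }j .
$$
It is convex and compact in the product topology. Here $x_j$ is the deviation of the
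active block from equilibrium, and $b_j$ stands for the rest of the spectrum.
Given such a sequence, put, for $j\in I_m$,
$$
u_{j,i}=e^{\xi_i^*+x_{j,i}},\qquad
\sigma^{(j)}=b_j+\Bigl(0,\sum_iu_{j,i}^2z_{m,i},\dots,\sum_iu_{j,i}^2z_{m,i}^{2k}\Bigr).
$$
For small $\eta$ we have $\sigma^{(j)}\in U$, and $\sum_iu_{j,i}^2$ stays below a constant
less than $\kappa$. Let $c_j$, $\hat\delta_j$ and $\hat p_j$ correspond to $\sigma^{(j)}$,
and let $p_j(z)=\hat p_j(z/\Lambda_m)$.

Define amplitudes by $W_j(\lambda_{m,i})=u_{j,i}$ for $j\in I_m$. Extend them to earlier
and later $j$ by
\begin{equation}
\label{W}
W_{j+1}(\lambda)=|p_j(\lambda)|\,W_j(\lambda).
\end{equation}
The backward extension is possible by~\eqref{lowhigh}. Let $\mu_j$ be the measure with
masses $W_j(\lambda_{m,i})^2$ at the points $\lambda_{m,i}$ and with mass
$\beta^2-\sum_{m,i}W_0(\lambda_{m,i})^2$ at $0$. For $j\in I_m$ put
$$
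b_j'=\Bigl(\frac1{\mu_j(\Rr)},\
\Bigl(\sum_{m'\ne m}\sum_iW_j(\lambda_{m',i})^2(\lambda_{m',i}/\Lambda_m)^l\Bigr)_{l=1}^{2k}\Bigr).
$$

\emph{Step 3: the inactive blocks.}
Let $j\in I_m$ and $d\geqs1$. Block $m-d$ has amplitudes $O(1)$ just after its switch,
and by~\eqref{lowhigh} they do not grow afterwards. Thus the lower blocks together
contribute $O(1/\rho)$ to each moment with $l\geqs1$.

Before block $m+d$ becomes active, it passes through cycle $j$ and through the switches of
$I_{m+1},\dots,I_{m+d-1}$. If $j$ is ordinary, it also passes through the switch of $I_m$.
By~\eqref{lowhigh} its amplitudes in cycle $j$ are at most
$(C_1/\rho^d)^k(C_1/\rho)^{k(d-1)}$, with one more factor $(C_1/\rho)^k$ for ordinary $j$.
Its contribution to the scaled moment of order $l$, $0\leqs l\leqs2k$, is therefore
\begin{equation}
\label{upper}
O\bigl(\rho^{d(l-2k)}(C_1/\rho)^{2k(d-1)}\bigr),
\end{equation}
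with one more factor $(C_1/\rho)^{2k}$ for ordinary $j$. These contributions sum to
$O(1/\rho)$, apart from the one with $d=1$ and $l=2k$ at a switch.
By \eqref{W} and~\eqref{lowhigh}, that one equals
$$
\sum_i\frac{u_{j+1,i}^2\,(\rho z_{m+1,i})^{2k}}{\hat p_j(\rho z_{m+1,i})^2}
=(1+O(1/\rho))\,c_j^2\sum_iu_{j+1,i}^2\leqs\kappa(c_*^2+\tau_0+1)\leqs\tau_0 .
$$
Finally, \eqref{upper} with $j=l=0$ shows that, for large $\rho$, the mass at $0$ is at
least $\beta^2-2$. So $0<1/\mu_j(\Rr)\leqs1/(\beta^2-2)$.
For large $\rho$ and $\beta$, the vector $b_j'$ thus lies in the set prescribed for $b_j$.

\emph{Step 4: the active block.}
For ordinary $j\in I_m$ let
$$
f_j=x_j+\bigl(\ln|\hat p_j(z_{m,i})|\bigr)_{i=1}^k-Kx_j .
$$
This is a smooth function of $x_j$, $b_j$ and the $z_{m,i}$. For $b_j=0$ and $z_{m,i}=z_i$
it equals $\Phi(\xi^*+x_j)-\xi^*-Kx_j$. Hence $f_j=O(\eta^2)$. On each $I_m$ solve
$$
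x_{j+1}'=Kx_j'+f_j\qquad(j\text{ ordinary}),
$$
requiring the component of $x_j'$ in the stable subspace of $K$ to vanish at the first
index of $I_m$, and the unstable component to vanish at the last.
Since $K$ has no eigenvalue of modulus one, summing two geometric series gives
$|x_j'|=O(\eta^2)$, whatever the length of $I_m$. Thus $|x_j'|\leqs\eta$ for small $\eta$.

We have defined a map $(x_j,b_j)\mapsto(x_j',b_j')$ of $\mathcal X$ into itself.
It is continuous, because each $x_j'$ and each $W_j(\lambda_{m,i})$ depends continuously on
finitely many coordinates, and the series converge uniformly by~\eqref{upper}.
By the Schauder--Tychonoff theorem it has a fixed point.

At the fixed point, $x_j=x_j'$ means that~\eqref{W} also holds within $I_m$ for block $m$.
So $\mu_{j+1}=p_j^2\mu_j$ for all $j$. The equality $b_j=b_j'$ means that $\sigma^{(j)}$
is the moment vector of $\mu_j$ in the variable $z/\Lambda_{m(j)}$.
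Let $w_0$ be a combination of eigenvectors with spectral measure $\mu_0$.
Then $\|w_0\|=\beta$. By induction on $j$, the RT method started from $w_0$ has the
measures $\mu_j$ and the steps $\delta_j=\hat\delta_j/\Lambda_{m(j)}$.
By~\eqref{phases},
\begin{equation}
\label{tN}
t_N\leqs(2+\rho)\bigl(\max\nolimits_U\delta\bigr)S_N/\Lambda .
\end{equation}

\emph{Step 5: smoothness of $w_0$.}
For $j<n_m$ the numbers $C_1\rho^{m(j)-m}$ are at most $1/2$. Hence \eqref{W}
and~\eqref{lowhigh} give
$$
W_0(\lambda_{m,i})\leqs\prod_{j<n_m}\bigl(C_1\rho^{m(j)-m}\bigr)^k
\leqs\prod_{j<n_m}C_1\rho^{m(j)-m}.
$$
Let $n\geqs1$. If $n\leqs n_m$, apply $\rho^{m(j)}\leqs L_{j+1}$ to the first $n$ factors
and bound the others by $1/2$. If $n>n_m$, apply it to all factors, and use
$\rho^m\leqs L_{j+1}$ for $n_m\leqs j<n$. In both cases
$$
\rho^{mn}W_0(\lambda_{m,i})\leqs C_1^nL_1\cdots L_n\,2^{-\max\{n_m-n,0\}} .
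$$
Summing over $i$ and $m$, and using $n_m\geqs m$, we obtain
$$
\|A^nw_0\|\leqs k(n+2)(2z_kC_1\Lambda)^nL_1\cdots L_n
\leqs\beta\,(6kz_kC_1\Lambda)^nL_1\cdots L_n .
$$
Take $\Lambda=B/(6kz_kC_1)$. Then $w_0\in\Cl(B)$, and~\eqref{tN} is the required bound.
\end{proof}

Corollary~\ref{C:lower}(b) and Proposition~\ref{P:upper} answer the question posed in the
introduction.

\begin{proposition}[The termination criterion]
\label{P:main}
Let $A$ be nonnegative and self-adjoint and satisfy~\eqref{spec}. Let $k\geqs2$,
$\tol>0$, and let $L_n$ be as in~\eqref{class}. The RT restarted method with
rule~\eqref{rule} terminates for all $t>0$ and all $w_0\in\bigcup_{B>0}\Cl(B)$ if and
only if
$$
\sum_{n=1}^\infty\frac1{L_n}=\infty .
$$
If the series converges, then for every $t>0$ there is a $w_0$ in this class for which
the method does not terminate.
\end{proposition}

\begin{proof}
If $S_N\to\infty$, apply Corollary~\ref{C:lower}(b). Otherwise apply
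Proposition~\ref{P:upper} with $B$ so large that $C\sup_NS_N<Bt$.
\end{proof}

\begin{remark}
\rm The nontermination statement does not need a zero eigenvalue. If $\sum1/L_n<\infty$,
place the large component at a fixed eigenvalue $\lambda>0$ and let its amplitude evolve
by~\eqref{W}. Each factor lies in $[1-O(\lambda/\Lambda_{m(j)}),1]$. By~\eqref{phases}
their product is at least $1/2$ for large $\Lambda$, so $1/\mu_j(\Rr)\leqs4/(\beta^2-2)$.
This component adds $O(\beta^2\lambda/\Lambda)$ to the scaled moments.
Step~3 therefore remains valid if $\Lambda$ is chosen large after $\beta$.
This covers the Dirichlet Laplacian on a bounded domain.
\end{remark}

\section{The periodic heat equation}
\label{s:heat}
Let $A=-\Delta$ on a torus and $v=0$, so that $w_0=g$. Fix $k\geqs2$, $\tol>0$ and $t>0$,
and take $L_n=n^\alpha$ with $1<\alpha<2$. Proposition~\ref{P:upper} provides a source
$g\in\Cl(B)$ with $\sum_j\delta_j<t$. Its Fourier coefficients satisfy
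$$
|\hat g(q)|\leqs\beta\inf_nB^n(n!)^\alpha|q|^{-2n}=O\bigl(\exp(-b|q|^{2/\alpha})\bigr)
$$
for some $b>0$. As $2/\alpha>1$, the function $g$ is entire.

The failure is also visible in finite dimensions. Consider the Fourier--Galerkin
discretization that keeps the modes with $|q|\leqs1/h$. As $h\to0$, all moments of the
truncated source converge to those of $g$. By \eqref{moments}, \eqref{update} and
induction, every step of the discrete method converges to the corresponding $\delta_j$.
Hence the number of restarts under rule~\eqref{rule} tends to infinity as $h\to0$.
On the other hand, for small $h$ the truncated sources belong to $\Cl(2B)$.
By Proposition~\ref{P:norestart}, the method without restarts meets the same tolerance in
a number of Lanczos steps bounded independently of $h$.

For $\alpha=1$ both methods have a mesh independent cost, but the costs are far apart.
Without restarts $O(Bt\ln^2(Bt))$ steps suffice for fixed $R$.
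For the vector of Proposition~\ref{P:upper} we have $t_N\leqs C(1+\ln N)/B$, so the
restarted method needs at least $\exp(Bt/C-1)$ cycles.
The exponential growth in Corollary~\ref{C:lower}(c) thus cannot be avoided.

\section{Conclusions}
\label{s:concl}
For nonnegative self-adjoint operators and any Krylov dimension, RT restarting terminates
on quasi-analytic data, and~\eqref{lower} bounds its cost without reference to $\|A\|$.
For $k\geqs2$ and operators satisfying~\eqref{spec}, the Denjoy--Carleman condition is also
necessary for termination on a class~\eqref{class}. On the Gevrey scale, restarting
reduces the range of guaranteed termination from at least $\alpha<2$ to exactly
$\alpha\leqs1$.

These are worst case results in exact arithmetic. The examples follow unstable equilibria,
and we make no claim about typical data. Necessity is proved for the exact
rule~\eqref{rule}; we have not treated it for $k=1$ or for the grid search
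in~\cite{BKT}. The corresponding question for nonsymmetric operators, such as those of
convection--diffusion problems, is left open.

\end{document}
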